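# Least squares estimation of Hawkes processes with a growing number of kernel functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares estimation of a Hawkes process observed up to time $T$, when the kernel is modelled as a linear combination of given functions. Poignard and Potiron (2026) state a central limit theorem for a fixed number of exponentials with known decay rates. We allow general functions and let the number $n$ of parameters grow. We prove the central limit theorem and justify the Wald test when $nL=o(T)$, where $L$ is the memory length of the functions. This permits $n=o(T)$ functions with a common bounded support, and $n=o(\sqrt T)$ exponentials with rates in a fixed interval. The growth condition is sharp: the theorem fails for exponential dictionaries in which $nL/T$ is of the order of an arbitrarily small constant. We then pass this threshold with an estimator that runs backward through the sample. It is asymptotically normal when $L(\log n)^2(\log T)^6=o(T)$, with no sparsity assumption.

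**Keywords**: Growing dimension; Hawkes processes; Least squares; Sharp threshold; Wald test.

## 1 Introduction

Events often arrive in bursts, each one making the next more likely. Hawkes (1971) described this by a counting process $N$ with intensity
$$\lambda_t=\nu^*+\int_{(0,t)}h(t-s)\,dN_s,$$
where $\nu^*>0$ is the baseline and $h\ge0$ is the kernel. The model is standard in seismology (Ogata, 1988), financial econometrics (Bowsher, 2007) and genomics (Reynaud-Bouret and Schbath, 2010).

If $h=\sum_{k=1}^{n_h}\alpha_k^*h_k$ for known functions $h_k$, then least squares estimates the $n=1+n_h$ parameters in closed form. Poignard and Potiron (2026, Theorem 4.1) state a central limit theorem for a discretized version of this estimator. In their theorem, $n_h$ is fixed and known, and the $h_k$ are exponentials with known rates. They leave general functions and unknown $n_h$ open. A statistician who does not know the shape of the kernel will use many functions. We ask how many can be used before the central limit theorem breaks down.

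The least squares contrast for Hawkes processes goes back to Reynaud-Bouret and Schbath (2010). Hansen et al. (2015) and Bacry et al. (2020) prove oracle inequalities for penalized versions. The closest limit theorem is that of Davis and Kresin (2026). It covers multivariate and nonlinear processes, which we do not consider, but requires a fixed dimension and a bounded support. Kirchner (2017) and Eichler et al. (2017) fit autoregressions to bin counts, and the latter prove consistency with $o(\sqrt T)$ lags. Duverger and Rousseau (2026) obtain efficient Bayesian inference on functionals of smooth kernels with known bounded support. Wang et al. (2020) treat sparse networks.

Outside point processes, the classical normality results for long autoregressions assume $n^3=o(T)$ (Berk, 1974; Lewis and Reinsel, 1985). The bias of least squares with many regressors is studied by Mikusheva and Sølvsten (2023) under weak exogeneity, and by Chang et al. (2023) under misspecification.

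Our answer involves the dimension $n$ and a memory length $L$.

1. When $nL=o(T)$, the central limit theorem holds for general dictionaries (Theorem 4.1). The variance estimator is consistent (Theorem 4.2) and the Wald test is valid (Corollary 4.3).
2. The condition $nL=o(T)$ cannot be relaxed to $nL\le\varepsilon T$, however small $\varepsilon$ is (Theorem 4.4).
3. A backward least squares estimator is asymptotically normal when $L(\log n)^2(\log T)^6=o(T)$ (Theorem 4.5). For a bounded support, this allows $n=\exp(T^{1/3})$.

As a consequence, inference on the baseline and on the branching ratio $\int h$ requires neither the number of exponentials nor their rates (Corollary 5.1). We also correct one point in Poignard and Potiron (2026). Their theorem is stated for a fixed time increment $\Delta$, but their estimator is then inconsistent. Asymptotic normality is recovered when $T\Delta^2\to0$ (Proposition 5.2).

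The key step is a dimension-free bound. In any one direction, the empirical Gram matrix has an error of order $\sqrt{L/T}$, whatever the value of $n$. We obtain this from the cluster representation of Hawkes and Oakes (1974), without mixing conditions. The backward estimator borrows two ideas. Processing data in reverse order to preserve a martingale structure is used by Jain et al. (2021) for linear systems. Building a correction matrix from past data is the online debiasing of Deshpande et al. (2019).

Section 2 describes the model, Section 3 the estimators and Section 4 the theorems. Section 5 discusses implementation and Section 6 concludes. Proofs are in the Appendix.

## 2 Setting: Hawkes processes with a dictionary of kernel functions

The process $N$ starts empty at time $0$ and is observed on $[0,T]$. All kernel functions vanish on $(-\infty,0]$. We write
$$X_t(f)=\int_{(0,t)}f(t-s)\,dN_s,\qquad \lambda_t=\nu^*+X_t(h),\qquad A_t=N_t-\int_0^t\lambda_s\,ds .$$
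The process $A$ is a martingale in the filtration of $N$.

A *dictionary* is a linearly independent family $h_1,\dots,h_{n_h}$ in $L^1\cap L^2$, with $n_h\ge1$. Its span is $H$, and $H_1=\{f\in H:\|f\|_2=1\}$. For $w=(w_0,\dots,w_{n_h})'\in\mathbb R^n$, put
$$f_w=\sum_{k\ge1}w_kh_k,\qquad x_t=\big(1,X_t(h_1),\dots,X_t(h_{n_h})\big)'.$$
The parameter is $\theta^*=(\nu^*,\alpha_1^*,\dots,\alpha_{n_h}^*)'$. If $h=f_{\theta^*}$, then $\lambda_t=x_t'\theta^*$. We also allow a small approximation error $d=(h-f_{\theta^*})\mathbf 1_{(0,T]}$.

We make inference on $R\theta^*$, where $R$ is a deterministic $q\times n$ matrix of rank $q$. The integer $q$ is fixed. The dictionary, $\nu^*$, $h$, $\theta^*$ and $R$ may all depend on $T$, and limits are taken as $T\to\infty$. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. The inverse of a singular matrix is set to zero.

## 3 Parametric estimation based on least squares

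For an interval $I\subset(0,T]$, define
$$\widehat M_I=\frac1{|I|}\int_Ix_tx_t'\,dt,\qquad \widehat V_I=\frac1{|I|}\int_Ix_tx_t'\,dN_t,\qquad \widehat\gamma_I=\frac1{|I|}\int_Ix_t\,dN_t .$$
Let $M_I=\mathbb E\widehat M_I$, $V_I=\mathbb E\widehat V_I$ and $D_I=M_I^{-1}V_IM_I^{-1}$. We drop the index when $I=(0,T]$.

The *ordinary least squares estimator* and its variance estimator are
$$\widehat\theta=\widehat M^{-1}\widehat\gamma,\qquad \widehat D=\widehat M^{-1}\widehat V\widehat M^{-1}.$$
For exponentials, $\widehat\theta$ is the limit as $\Delta\to0$ of the unconstrained regression in Section 5 of Poignard and Potiron (2026). The estimator $\widehat D$ needs no lag window. The Wald statistic for the hypothesis $R\theta^*=r$ is
$$S=T(R\widehat\theta-r)'(R\widehat DR')^{-1}(R\widehat\theta-r).$$

For the second estimator, let $K=\lceil\log T\rceil$ and $\ell=T/K^2$. Put $I_0=(\ell,2\ell]$ and $I_1=(2\ell,T-K\ell]$. Cut $(T-K\ell,T]$ into consecutive intervals $I_2,\dots,I_{K+1}$ of length $\ell$. We abbreviate the index $I_j$ to $j$. With $W=\widehat M_0^{-1}$ and $\theta^{(K+2)}=0$, compute
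$$\theta^{(j)}=\theta^{(j+1)}+W\big(\widehat\gamma_j-\widehat M_j\theta^{(j+1)}\big),\qquad j=K+1,K,\dots,1. \tag{3.1}$$
The *backward least squares estimator* is $\check\theta=\theta^{(1)}$, with variance estimator $\check D=W\widehat V_1W$. The last step uses $I_1$, which is a fraction $1-o(1)$ of the sample.

## 4 Asymptotic theorems

Our first condition concerns the process and the dictionary.

**Condition 1.** There are constants $C_0<\infty$ and $\rho<1$, and a *memory length* $L=L_T\ge1$, such that:

(a) $1/C_0\le\nu^*\le C_0$, $\ 0\le h\le C_0$ and $\|h\|_1\le\rho$.

(b) Every $f\in H_1$ satisfies $\|f\|_1^2\le L$ and $\int_0^Lf^2\ge1/2$.

(c) $\displaystyle\int_0^T\Big[\sup_{f\in H_1}\Big(\int_t^\infty f\Big)^2+L\Big(\int_t^\infty h\Big)^2\Big]dt\le C_0T$.

(d) $\|d\|_1+\|d\|_2=o(T^{-1/2})$.

Part (c) limits the effect of the empty start, and is automatic when $L$ is bounded. Every fixed dictionary satisfies (b) and (c) with a fixed $L$, however heavy its tails. Only the span of the dictionary matters, so its elements may be almost collinear.

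Growing dictionaries are conveniently handled through the bound
$$\tau(u):=\sup_{f\in H_1}\|f\mathbf 1_{(u,\infty)}\|_2\le2e^{-5u/L},\qquad u\ge0. \tag{4.1}$$
By Lemma A.4, this implies (b). It also implies (c) if $L^2=O(T)$ and $\int th(t)\,dt=O(L)$. Functions supported in $[0,a]$ satisfy (4.1) with $L=1+8a$. The exponentials $e^{-b_kt}$ satisfy it with $L=1+60\sum_k1/b_k$, again by Lemma A.4.

The second condition is of Lindeberg type. It involves only the directions under study.

**Condition 2.** For every $\varepsilon>0$, we have $\sup_w\int f_w^2\,\mathbf 1\{|f_w|>\varepsilon\sqrt T\}\to0$. The supremum is over $w$ in the column space of $M^{-1}R'$ with $w'Mw=1$.

These functions $f_w$ are bounded in $L^2$ (Lemma A.1). Hence Condition 2 holds for every $R$ if the dictionary is fixed, or if $\sup_{f\in H_1}\|f\|_\infty^2=o(T)$. This supremum is $O(n)$ for regular histograms and trigonometric polynomials on $[0,a]$, and at most $2\sum_kb_k$ for exponentials. For nested dictionaries on $[0,a]$, Lemma A.6 verifies Condition 2 for fixed functionals, such as the baseline and the branching ratio, with no restriction on $n$.

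We now state the main result. Throughout, $\xi$ is a standard normal vector in $\mathbb R^q$.

**Theorem 4.1 (Central limit theorem).** *Suppose that Conditions 1 and 2 hold and that $nL=o(T)$. Then*
$$(RDR')^{-1/2}\sqrt T\,R(\widehat\theta-\theta^*)\xrightarrow{\mathcal D}\xi. \tag{4.2}$$

The model of Poignard and Potiron (2026) is the case of a fixed exponential dictionary with $R=\mathrm{Id}$. Estimating the variance requires no further assumption.

**Theorem 4.2 (Variance estimator consistency).** *Under the assumptions of Theorem 4.1,*
$$(RDR')^{-1/2}R\widehat DR'(RDR')^{-1/2}\xrightarrow{\mathbb P}\mathrm{Id},$$
*and (4.2) holds with $\widehat D$ in place of $D$.*

**Corollary 4.3 (Wald test).** *Under the same assumptions, $S\xrightarrow{\mathcal D}\chi_q^2$ if $R\theta^*=r$. If $T(R\theta^*-r)'(RDR')^{-1}(R\theta^*-r)\to\infty$, then $S\xrightarrow{\mathbb P}\infty$.*

The next theorem shows that the growth condition is sharp, already for exponentials fitted to a Poisson process.

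**Theorem 4.4 (Sharpness).** *There is $\varepsilon_0>0$ with the following property. Let $\nu^*=1$, $h=0$ and $0<\varepsilon\le\varepsilon_0$. Let $b=b_T$ satisfy $1\le b=o(T)$. Take any $n_h=\lceil\varepsilon\sqrt{bT}\rceil$ exponentials with distinct rates in $[b,2b]$. Then Condition 1 holds with $L\asymp\varepsilon\sqrt{T/b}$ and $\limsup nL/T\le60\varepsilon^2$. Nevertheless, there is a row vector $R$ satisfying Condition 2 for which (4.2) fails along every subsequence.*

The cause is a bias of order $\sqrt{nL/T}$ standard errors. As $b$ varies, the example covers memory lengths from arbitrarily slow growth up to order $\sqrt T$. For rates in $[1,2]$, the threshold is $n\asymp\sqrt T$.

This limitation belongs to the estimator, and the backward recursion removes it.

**Condition 3.** Conditions 1(a) and 1(d) hold, (4.1) holds with $L\ge1$, and $h(t)\le C_0(1+t)^{-3}$. Condition 2 holds with $M_1$ in place of $M$.

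**Theorem 4.5 (Central limit theorem beyond the threshold).** *Suppose that Condition 3 holds and that $L(\log n)^2(\log T)^6=o(T)$. Then*
$$(RD_1R')^{-1/2}\sqrt T\,R(\check\theta-\theta^*)\xrightarrow{\mathcal D}\xi .$$
*The conclusions of Theorem 4.2 and Corollary 4.3 hold with $(\check\theta,\check D,D_1)$ in place of $(\widehat\theta,\widehat D,D)$.*

For exponentials with rates in $[1,2]$, the admissible dimension rises from $o(\sqrt T)$ to $o(T/\log^8T)$. For a fixed bounded support, it suffices that $\log n=o(\sqrt T/\log^3T)$.

For example, let $\nu^*$ and $h$ be fixed, with $h$ supported in $[0,a]$ and Hölder continuous there with any exponent $s>0$. A dyadic histogram with about $T^{1/s}$ bins satisfies Condition 1(d). Theorem 4.5 and Lemma A.6 then give confidence intervals of length $O_{\mathbb P}(T^{-1/2})$ for the baseline and the branching ratio.

## 5 Practical implementation

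We first consider the choice of exponential functions. The interval $[1,2]$ below is used only for definiteness.

**Corollary 5.1 (Unknown number and rates).** *Assume Condition 1(a). Take $n_h=o(\sqrt T)$ exponentials with arbitrary distinct rates in $[1,2]$. The assumptions of Theorem 4.1 hold for every $R$ in each of the following cases.*

*(i) $h=f_{\theta^*}$ with all $\alpha_k^*\ge0$.*

*(ii) $h$ is a fixed finite combination of decaying exponentials with any rates, $n_h/\log T\to\infty$, and $f_{\theta^*}$ is the $L^2$ projection of $h$ on $H$. In this case $\int f_{\theta^*}=\int h+o(T^{-1/2})$.*

We turn to the time increment. Let $T/\Delta$ be an integer, and let $N_j^\Delta$ be the number of events in $((j-1)\Delta,j\Delta]$. Following Section 5 of Poignard and Potiron (2026), let $\widehat\theta^\Delta$ be obtained by regressing $N_j^\Delta/\Delta$ on a constant and on the variables $\sum_{i<j}N_i^\Delta e^{-b_k\Delta(j-i)}$. Our $T$ is their $T\Delta$.

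**Proposition 5.2 (Time increment).** *Fix an exponential dictionary and a parameter $\theta^*$ with positive entries, such that $h=f_{\theta^*}$ and $\|h\|_1<1$.*

*(i) For each fixed $\Delta>0$, the estimator $\widehat\theta^\Delta$ is inconsistent. So is the estimator with $\Delta=1$ and the regressors $\int_{(j-1,j]}e^{-b_k(j-s)}dN_s$ of their Section 3.*

*(ii) If $T\Delta^2\to0$, then $\sqrt T(\widehat\theta^\Delta-\widehat\theta)\xrightarrow{\mathbb P}0$, so (4.2) holds for $\widehat\theta^\Delta$.*

Part (i) agrees with the size distortion that they report for coarse increments. When the event times are available, $\widehat\theta$ can be computed exactly and no increment is needed.

## 6 Conclusion

Ordinary least squares for a Hawkes kernel is asymptotically normal when the product of dimension and memory is small compared with the observation time, and this condition is sharp. A backward pass through the data makes the dependence on the dimension logarithmic. Our results concern univariate, linear, subcritical processes with a bounded kernel. We do not claim efficiency, nor that the logarithmic powers in Theorem 4.5 are optimal.

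## Appendix: Proofs

Condition 1(a) is assumed throughout, and $T$ is large enough that $L\le T/4$. Constants $C$ may change from line to line. They never depend on $T$, $n$ or $L$, except that they may depend on a dictionary or kernel that is assumed fixed.

### A.1 Clusters and moments

By Hawkes and Oakes (1974), $N$ is the union of the clusters $\omega=a+\mathcal C$ of a Poisson process $\eta$ with intensity $m(d\omega)=\nu^*da\,\mathbb P(d\mathcal C)$, $a>0$. Here $\mathcal C$ consists of an ancestor at $0$ and its descendants, each point having a Poisson process of children with intensity $h$. The size $|\mathcal C|$ has an exponential moment controlled by $\rho$, and $\mathbb P(|\mathcal C|=1)\ge1/e$.

Hölder's inequality in $a$, for fixed $\mathcal C$, gives
$$\int|\omega|^p\prod_{j=1}^k\Big|\sum_{s\in\omega}\phi_j(s)\Big|\,dm\le C_{p,k}\prod_{j=1}^k\|\phi_j\|_{p_j}\qquad\text{if }\sum_j1/p_j=1. \tag{A.1}$$
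Put $y_t^f(\omega)=\sum_{s\in\omega}f(t-s)$, and let $\mathcal F$ be the Fourier transform. By (A.1) with $k=2$ and Plancherel's theorem,
$$\int|\omega|^p\Big(\int\phi(t)y_t^f\,dt\Big)^2dm\le C\int|\mathcal F\phi|^2|\mathcal Ff|^2\le C\|f\|_1^2\|\phi\|_2^2. \tag{A.2}$$

We use three standard facts (Last and Penrose, 2017, Chapters 12 and 18).

* The joint cumulant of $X_t(f_1),\dots,X_t(f_k)$ is $\int\prod_jy_t^{f_j}\,dm$.
* The single and double compensated integrals $J_1,J_2$ with respect to $\eta$ are centered and orthogonal. They satisfy $\mathbb EJ_1(u)^2=\int u^2dm$ and $\mathbb EJ_2(u)J_2(v)=\iint u(\omega,\omega')[v(\omega,\omega')+v(\omega',\omega)]\,dm\,dm$. Moreover, $J_1(u)J_1(v)=J_2(u\otimes v)+J_1(uv)+\int uv\,dm$ pathwise when $u$, $v$ and $uv$ are integrable.
* The Poincaré inequality states that $\operatorname{Var}F(\eta)\le\mathbb E\int[F(\eta+\delta_\omega)-F(\eta)]^2dm$ for square integrable $F$.

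Write $\widetilde X_t(f)=X_t(f)-\mathbb EX_t(f)=J_1(y_t^f)$. For $\zeta=c+\widetilde X_t(f)$ with $c\in\mathbb R$, and $j=0,1,2$, we have
$$\mathbb E\zeta^2\lambda_t^j\le C(c^2+\|f\|_2^2),\qquad \mathbb E\zeta^4\lambda_t^j\le C(c^4+\|f\|_2^4+\|f\|_4^4). \tag{A.3}$$
To see this, expand the moments in cumulants and use (A.1). A cumulant containing $i$ copies of $\widetilde X_t(f)$ and possibly copies of $\lambda_t$ is bounded by $C$ if $i=0$, by $C\|f\|_2$ if $i=1$, and by $C\|f\|_i^i$ if $i\ge2$. Finally, $\|f\|_3^3\le\|f\|_2\|f\|_4^2$.

Let $\Lambda=\nu^*/(1-\|h\|_1)$ and
$$\psi(t)=\Lambda-\mathbb E\lambda_t=\nu^*\,\mathbb E\#\{u\in\mathcal C:u>t\}.$$
Then
$$\psi(t)=\Lambda\int_t^\infty h+h*\psi(t),\qquad \mathbb EX_t(f)=\Lambda\int f-\varrho_t(f),\qquad \varrho_t(f):=\Lambda\int_t^\infty f+f*\psi(t). \tag{A.4}$$

**Lemma A.1.** *Assume Condition 1(b) and $|I|\ge T/2$. Then $M_I$ is positive definite. If $w'M_Iw=1$, then*
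$$\|f_w\|_2\le C,\qquad \sup_t|\mathbb Ew'x_t|\le C\sqrt L,\qquad \nu^*\le w'V_Iw\le C.$$

*Proof.* Keeping only clusters of size one gives $\operatorname{Var}(w'x_t)\ge\nu^*e^{-1}\int_0^tf_w^2$. At least half of $I$ lies beyond $L$, so $w'M_Iw\ge\|f_w\|_2^2/C$ for all $w$. If $f_w=0$, then $w'M_Iw=w_0^2$. This proves positive definiteness and the first bound.

The function $t\mapsto\mathbb Ew'x_t$ varies by at most $2\Lambda\|f_w\|_1\le C\sqrt L$, and its mean square on $I$ is at most one. This gives the second bound. The third follows from $\lambda_t\ge\nu^*$ and (A.3). ∎

### A.2 The score and the Gram matrix

**Lemma A.2.** *Assume Condition 1(b), $L=o(T)$ and $|I|\ge T/2$. Let $w'M_Iw=1$, and suppose that $\int f_w^2\mathbf 1\{|f_w|>\varepsilon\sqrt T\}\to0$ for all $\varepsilon>0$. Then*
$$(|I|\,w'V_Iw)^{-1/2}\int_Iw'x_t\,dA_t\xrightarrow{\mathcal D}\mathcal N(0,1),\qquad w'(\widehat V_I-V_I)w\xrightarrow{\mathbb P}0.$$

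*Proof.* Choose $\varepsilon_T\to0$ so slowly that $g=f_w\mathbf 1\{|f_w|\le\varepsilon_T\sqrt T\}$ satisfies $\|f_w-g\|_2\to0$. Put $\zeta_t=\mathbb Ew'x_t+\widetilde X_t(g)$. By (A.3), $\sup_t\mathbb E(w'x_t-\zeta_t)^2\lambda_t\to0$. The martingale isometry and the Cauchy–Schwarz inequality therefore let us replace $w'x_t$ by $\zeta_t$ in both claims.

By Lemma A.1, $\int_I(\mathbb E\zeta_t)^4dt\le CLT$ and $\|g\|_4^4\le C\varepsilon_T^2T$. Hence (A.3) gives
$$\mathbb E\int_I\zeta_t^4(1+\lambda_t)\,dt\le C(LT+\varepsilon_T^2T^2)=o(T^2). \tag{A.5}$$

Let $F=\int_I\zeta_t^2\lambda_t\,dt$. Adding a cluster $\omega$ changes $\zeta_t$ by $y_t^g$ and $\lambda_t$ by $y_t^h$. We have $(y_t^g)^2\le|\omega|y_t^{g^2}$ and $y_t^h\le C|\omega|\lambda_t$. So $F$ changes by at most
$$\int_I\Big(2|\zeta_t|\lambda_t\,y_t^{|g|}+2\zeta_t^2\,y_t^h+C|\omega|^2\lambda_t\,y_t^{g^2}\Big)dt .$$
The Poincaré inequality, (A.2), (A.3) and (A.5) yield
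$$\operatorname{Var}F\le C\,\mathbb E\int_I(L\zeta_t^2\lambda_t^2+\zeta_t^4+\lambda_t^2)\,dt=o(T^2).$$

The martingale $(\mathbb EF)^{-1/2}\int\mathbf 1_I\zeta\,dA$ thus has terminal predictable variation tending to one in probability. By (A.5), the expected sum of the fourth powers of its jumps tends to zero. These two properties imply a standard normal limit, by Rebolledo's theorem (Andersen et al., 1993, Theorem II.5.1). Finally, $\int_I\zeta_t^2dN_t-F=\int_I\zeta_t^2dA_t$ has variance $o(T^2)$ by (A.5), which gives the second claim. ∎

All our statistics are invariant under an invertible linear change of the regressors, with the matching change of $\theta^*$ and $R$. We may therefore use *normalized coordinates*, in which $M=\mathrm{Id}$. In Section A.4 we take $M_1=\mathrm{Id}$ instead.

In these coordinates, write $x_t=\mu_t+\widetilde X_t(\varphi)$, where $\mu_t=\mathbb Ex_t$ and $\varphi$ is a vector of $n$ elements of $H$. Put $y_t=y_t^\varphi$. By (A.4), $\mu_t=\bar\mu-\varrho_t(\varphi)$ for a constant vector $\bar\mu$. Lemma A.1 and Condition 1(b) give
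$$\|v'\varphi\|_2\le C|v|,\qquad \sup_u|\mathcal F\varphi(u)|^2\le2\sup_{|v|=1}\|v'\varphi\|_1^2\le CL. \tag{A.6}$$
Summing the first inequality of (A.2) over the coordinates of $\varphi$ now costs no factor $n$:
$$\int\Big|\int\phi(t)y_t\,dt\Big|^2dm\le CL\|\phi\|_2^2. \tag{A.7}$$

For any interval $I$, the product formula gives $|I|(\widehat M_I-M_I)=J_1(\Gamma_1)+J_2(\Gamma_2)$, where
$$\Gamma_1(\omega)=\int_I(\mu_ty_t'+y_t\mu_t'+y_ty_t')(\omega)\,dt,\qquad \Gamma_2(\omega,\omega')=\int_Iy_t(\omega)y_t(\omega')'\,dt. \tag{A.8}$$

**Lemma A.3 (Dimension-free bound).** *Under Conditions 1(a)–(c) and in normalized coordinates, every unit vector $w$ satisfies $\mathbb E|(\widehat M-M)w|^2\le CL/T$.*

*Proof.* We first show that $\int_0^T|\mu_t|^2dt\le CT$. Young's inequality in (A.4) gives $\int_0^T\psi^2\le C\int_0^T(\int_t^\infty h)^2dt$. By (A.6),
$$\Big|\int_t^\infty\varphi\Big|\le C\sup_{f\in H_1}\Big|\int_t^\infty f\Big|,\qquad \int_0^T|\varphi*\psi|^2\le CL\int_0^T\psi^2 .$$
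So $\int_0^T|\varrho_t(\varphi)|^2dt\le CT$ by Condition 1(c). Since $\int_0^T(v'\mu_t)^2dt\le T$ for every unit vector $v$, it follows that $|\bar\mu|\le C$. This proves the claim.

Let $f=w'\varphi$, and apply the kernels (A.8) to $w$.

* By (A.2) and (A.7), the terms $\int_0^T\mu_ty_t^fdt$ and $\int_0^T(w'\mu_t)y_t\,dt$ have squared $L^2(m)$ norm at most $CL\int_0^T|\mu_t|^2dt\le CLT$.
* The first bound in (A.6) implies $|\int\phi(t)\varphi(t-s)dt|\le C\|\phi\|_2$ for all $s$. Hence $|\int_0^Ty_ty_t^fdt|^2\le C|\omega|^2\int_0^T(y_t^f)^2dt$. By (A.1), its $m$-integral is at most $CT$.
* Applying (A.7) for fixed $\omega'$ gives $\iint|\Gamma_2w|^2dm\,dm\le CL\int_0^T\!\int(y_t^f)^2dm\,dt\le CLT$.

The isometries for $J_1$ and $J_2$ finish the proof. ∎

*Proof of Theorem 4.1.* Use normalized coordinates, so that $D=V$. Summing Lemma A.3 over an orthonormal basis gives $\mathbb E\|\widehat M-\mathrm{Id}\|^2\le CnL/T\to0$. With probability tending to one,
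$$\sqrt T(\widehat\theta-\theta^*)=\widehat M^{-1}(Z+Z^d),\qquad Z=T^{-1/2}\int_0^Tx_t\,dA_t,\quad Z^d=T^{-1/2}\int_0^Tx_tX_t(d)\,dt.$$
We have $\mathbb EX_t(d)^2\le C(\|d\|_1^2+\|d\|_2^2)=o(1/T)$ uniformly in $t$. Hence $|Z^d|^2\le\|\widehat M\|\int_0^TX_t(d)^2dt=o_{\mathbb P}(1)$. Also $\mathbb E|Z|^2=\operatorname{tr}V\le Cn$.

Fix a unit vector $c\in\mathbb R^q$, and let $w=R'(RVR')^{-1/2}c$. Then $w'Vw=1$, and $|w|$ is bounded above and below by Lemma A.1. Put $\widehat w=\widehat M^{-1}w$. Lemma A.3 gives
$$|\widehat w-w|\le\|\widehat M^{-1}\|\,|(\widehat M-\mathrm{Id})w|=O_{\mathbb P}\big(\sqrt{L/T}\big).$$
Therefore
$$\sqrt T\,w'(\widehat\theta-\theta^*)=w'Z+O_{\mathbb P}\big(\sqrt{nL/T}\big)+o_{\mathbb P}(1).$$
Lemma A.2, applied to $w/|w|$, shows that $w'Z\xrightarrow{\mathcal D}\mathcal N(0,1)$. The Cramér–Wold device concludes. ∎

*Proof of Theorem 4.2 and Corollary 4.3.* With the same notation, $w'\widehat Dw=\widehat w'\widehat V\widehat w$, and
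$$(\widehat w-w)'\widehat V(\widehat w-w)\le|\widehat w-w|^2\operatorname{tr}\widehat V=O_{\mathbb P}(nL/T).$$
Since $w'\widehat Vw\to1$ in probability by Lemma A.2, so does $w'\widehat Dw$. Polarization in $c$ proves the first claim.

Thus $B=(R\widehat DR')^{1/2}(RDR')^{-1/2}$ satisfies $B'B\to\mathrm{Id}$ in probability. As a product of positive semidefinite matrices, $B$ has nonnegative eigenvalues. The only orthogonal matrix with this property is $\mathrm{Id}$, so $B\to\mathrm{Id}$ in probability by compactness. Slutsky's lemma gives the remaining claims. ∎

### A.3 Exponential dictionaries and sharpness

**Lemma A.4.** *(i) The bound (4.1) implies Condition 1(b), and $\int_t^\infty|f|\le C\sqrt Le^{-5t/L}$ for $f\in H_1$. The integral in Condition 1(c) is then at most $CL^2+L\int th(t)dt$.*

*(ii) Let $h_k(t)=e^{-b_kt}$. Then (4.1) holds with $L=1+60\sum_k1/b_k$, and $\|f\|_\infty^2\le2\sum_kb_k$ on $H_1$. Moreover, $H$ has an orthonormal basis $(g_k)$ with $g_1(t)=\sqrt{2b_1}e^{-b_1t}$ and $\|g_k\|_4^4\le Cb_k$.*

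*Proof.* (i) Let $\kappa=5/L$ and $f\in H_1$. Then
$$\int f(t)^2e^{\kappa t}dt\le1+\kappa\int_0^\infty e^{\kappa u}\tau(u)^2du\le5,$$
so $\|f\|_1^2\le5/\kappa=L$ by Cauchy–Schwarz. Also $\tau(L)^2<1/2$. The same argument applied to $f(t+\cdot)$ gives the tail bound. The last claim follows, because $(\int_t^\infty h)^2\le\int_t^\infty h$.

(ii) We use a form of Bernstein's inequality for rational functions. Put $\beta=\sum_k1/b_k$ and $B(u)=\prod_k(iu-b_k)/(iu+b_k)$. Then $|B|=1$ and $|dB/du|\le2\beta$.

For $f\in H_1$, the function $\mathcal Ff/B$ is a strictly proper rational function of $iu$ with poles among the $b_k$. It is therefore the Fourier transform of a function $g$ supported in $(-\infty,0]$. Differentiating $\mathcal Ff=B\,\mathcal Fg$ and using Plancherel's theorem gives
$$\int tf(t)^2dt\le\int t|g(t)|^2dt+2\beta\le2\beta.$$
Hence $\tau(8\beta)\le1/2$. Since $H$ is invariant under the left shifts $f\mapsto f(u+\cdot)$, we have $\tau(u+v)\le\tau(u)\tau(v)$. So $\tau(u)\le2\cdot2^{-u/(8\beta)}$, which implies (4.1).

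Let $(g_k)$ be the classical Takenaka–Malmquist orthonormal basis, with Laplace transforms
$$\frac{\sqrt{2b_k}}{s+b_k}\prod_{j<k}\frac{s-b_j}{s+b_j}.$$
Since $g_k(0+)=\sqrt{2b_k}$, we have $f(0+)^2\le2\sum_kb_k\,\|f\|_2^2$ on $H$. Shift invariance extends this bound to every point. Finally, $|\mathcal Fg_k(u)|^2=2b_k/(b_k^2+u^2)$, so the Hausdorff–Young inequality gives $\|g_k\|_4^4\le Cb_k$. ∎

*Proof of Corollary 5.1.* By Lemma A.4, we may take $L\asymp n$, and $\|f\|_\infty^2\le4n$ on $H_1$. In both cases $\int th(t)dt$ is bounded. So Conditions 1(b), 1(c) and 2 hold, and $nL=o(T)$. In case (i), $d=0$.

In case (ii), we use Müntz's formula: the $L^2$ distance from $e^{-ct}$ to $H$ is $(2c)^{-1/2}\prod_k|c-b_k|/(c+b_k)$. It is exponentially small in $n$, and hence so is $\|h-f_{\theta^*}\|_2$. Lemma A.4, applied to the dictionary enlarged by the rates of $h$, gives $\|h-f_{\theta^*}\|_1\le C\sqrt n\,\|h-f_{\theta^*}\|_2$. Both norms are therefore $o(T^{-1/2})$. ∎

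*Proof of Theorem 4.4.* Take $L$ from Lemma A.4. Then $L\asymp\varepsilon\sqrt{T/b}$, $\limsup nL/T\le60\varepsilon^2$, and $L^2\le C\varepsilon^2T$ for large $T$. So Condition 1 holds with absolute constants. No constant below depends on $\varepsilon$.

*Step 1: coordinates.* Use the regressors $x_{t,0}=1$ and
$$x_{t,k}=X_t(g_k)-\int g_k=\widetilde X_t(g_k)-\int_t^\infty g_k.$$
For $f=\sum_{k\ge1}v_kg_k$, we have
$$v'Mv=\frac1T\int_0^T\Big[\Big(v_0-\int_t^\infty f\Big)^2+\int_0^tf^2\Big]dt .$$
Lemma A.4(i) gives $\|M-\mathrm{Id}\|\le CL/\sqrt T\le C\varepsilon$ and $\int_0^T|\mathbb Ex_t|^2dt\le CT$. For small $\varepsilon$, the bound of Lemma A.3 therefore holds in these coordinates too.

Let $w$ be the coordinate vector of $x_{t,1}$, and put $R=w'M$. Condition 2 holds because $\|g_1\|_\infty^2\le4b=o(T)$. Since $V=M$, we have $RDR'=w'Mw\to1$. With $\mathcal E=\widehat M-M$, the statistic of interest is
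$$Y:=\sqrt T\,R(\widehat\theta-\theta^*)=Z_1-(\mathcal Ew)'\widehat M^{-1}Z$$
whenever $\widehat M$ is invertible.

*Step 2: the bias.* Let $Q=(\mathcal Ew)'Z$. We show that $\liminf\mathbb EQ\ge\varepsilon/3$.

Both $\mathcal Ew$ and $Z$ are sums of a single and a double Poisson integral. Their single integrals have second moments at most $CL/T$ and $T^{-1}\int_0^T|\mathbb Ex_t|^2dt\le C$. They contribute $o(1)$ to $\mathbb EQ$.

In coordinate $k\ge1$, the double integrals have the kernels $T^{-1}\int_0^Tg_k(t-s)g_1(t-u)dt$ and $T^{-1/2}g_k(s-u)$ on $(0,T]^2$. They contribute $T^{-3/2}\int_0^T\Phi(t)dt$, where
$$\Phi(t)=\sum_k\int_0^t\!\!\int_0^tg_1(u)\,g_k(s)\,g_k(|s-u|)\,ds\,du .$$

In $\Phi(\infty)$, the region $s<u$ gives $\sqrt{2b_1}\sum_k(\int e^{-b_1s}g_k(s)ds)^2\ge0$. For the region $s>u$, note that $\sum_k\int_0^\infty g_k(u+v)g_k(v)dv$ is the trace of the left shift by $u$ on $H$. The exponentials are its eigenvectors, so this trace equals $\sum_ke^{-b_ku}$. Thus
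$$\Phi(\infty)\ge\sum_k\frac{\sqrt{2b_1}}{b_1+b_k}\ge\frac{n_h}{3\sqrt b}.$$
Cauchy–Schwarz in $s$, together with $e^{-b_1t}\le\tau(t)$, gives
$$|\Phi(\infty)-\Phi(t)|\le\sqrt2\,n_h\Big(\int_t^\infty g_1+\|g_1\|_1\tau(t)\Big)\le\frac{4n_h}{\sqrt b}\,\tau(t).$$
Since $\int\tau\le CL=o(T)$ and $n_h/\sqrt{bT}\to\varepsilon$, the claim follows.

*Step 3: the bias persists in the limit law.* The Burkholder–Rosenthal inequality, Lemma A.3, (A.3) and Lemma A.4 give, for every $k$,
$$\mathbb EZ_k^4\le C\,\mathbb E\widehat M_{kk}^2+\frac C{T^2}\int_0^T\mathbb Ex_{t,k}^4\,dt\le C+C\,\frac{L^2+b}T\le C.$$
Hence $\mathbb E|Z|^4\le Cn^2$. By Hölder's inequality, $Q^+:=|\mathcal Ew|\,|Z|$ has $L^{4/3}$ norm at most $C\sqrt{nL/T}\le C\varepsilon$.

Let $\chi=\mathbf 1\{\|\mathcal E\|\le\varepsilon^{1/4}\}$. Since $\mathbb E\|\mathcal E\|^2\le C\varepsilon^2$, we have $\mathbb P(\chi=0)\le C\varepsilon^{3/2}$. When $\chi=1$, we have $|Y-Z_1+Q|\le C\varepsilon^{1/4}Q^+$. As $\mathbb EZ_1=0$, Hölder's inequality gives
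$$|\mathbb EZ_1\chi|\le C\varepsilon^{9/8},\qquad \mathbb E|Q|(1-\chi)\le C\varepsilon^{11/8}.$$
Therefore $\limsup\mathbb EY\chi\le-\varepsilon/3+C\varepsilon^{9/8}$. Also, $Y\chi$ is bounded in $L^{4/3}$, and so is uniformly integrable.

Suppose that $Y\xrightarrow{\mathcal D}\xi$ along a subsequence. Along a further subsequence, $(Y,\chi)\xrightarrow{\mathcal D}(\xi,\chi_\infty)$, and
$$\lim\mathbb EY\chi=-\mathbb E\,\xi(1-\chi_\infty)\ge-C\varepsilon^{9/8}.$$
This is a contradiction when $\varepsilon$ is small. ∎

### A.4 The backward estimator

**Lemma A.5.** *Assume (4.1) and $\int th(t)dt\le C$. For $f\in H_1$, the variance of $X_t(f)$ increases to a limit $\sigma^2(f)\le C$, and*
$$|\varrho_t(f)|\le C\sqrt L\,(e^{-t/L}+t^{-1}),\qquad \sigma^2(f)-\operatorname{Var}X_t(f)\le C(e^{-t/L}+t^{-1/2}).$$

*Proof.* Summing over generations gives $\mathbb E\sum_{u\in\mathcal C}u=(1-\|h\|_1)^{-2}\int th(t)dt\le C$. So $\psi(t)$ and $\mathbb P(\max\mathcal C>t)$ are at most $C/t$. The first bound follows from Lemma A.4(i) and
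$$|f*\psi(t)|\le\Lambda\int_{t/2}^\infty|f|+\|f\|_1\psi(t/2).$$
Next, $\operatorname{Var}X_t(f)=\nu^*\int_0^t\mathbb E\big(\sum_{u\in\mathcal C}f(s-u)\big)^2ds$. The same integral over $(t,\infty)$ is at most
$$C\tau(t/2)^2+C\,\mathbb E\big[|\mathcal C|^2\mathbf 1\{\max\mathcal C>t/2\}\big].$$
Cauchy–Schwarz completes the proof. ∎

**Lemma A.6.** *Let $(\nu^*,h)$ be fixed with $\int th(t)dt<\infty$, and let $H\subset L^2(0,a)$ increase with $T$. Suppose that the entries of $Rw$ are fixed continuous linear functionals of $(w_0,f_w)\in\mathbb R\times L^2(0,a)$. Then Condition 2 holds for both $M$ and $M_1$, and $RDR'$ and $RD_1R'$ are bounded.*

*Proof.* The proof of Lemma A.5 applies to all of $L^2(0,a)$. So the quadratic forms $M$ and $M_1$ converge, uniformly on the unit ball, to
$$\overline M(w_0,f)=\Big(w_0+\Lambda\int f\Big)^2+\sigma^2(f).$$
This form is bounded, and it is coercive because $\sigma^2(f)\ge\nu^*e^{-1}\|f\|_2^2$.

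The columns of $M^{-1}R'$, or of $M_1^{-1}R'$, therefore differ by $o(1)$ from the $\overline M$-orthogonal projections of $q$ fixed elements on the increasing spaces $\mathbb R\times H$. These projections converge. Their limits are linearly independent because $R$ has rank $q$. The functions in Condition 2 thus approach a compact subset of $L^2$, on which squares are uniformly integrable. The last claim follows from Lemma A.1. ∎

**Lemma A.7.** *Under the assumptions of Theorem 4.5, and in coordinates where $M_1=\mathrm{Id}$, the variable $\delta=\max_{0\le j\le K+1}\|\widehat M_j-\mathrm{Id}\|$ satisfies $\mathbb E\delta^2=o(K^{-3})$.*

*Proof. Step 1: means.* For large $T$ we have $\ell/L\ge K^4$. By Lemma A.5 and (A.6), for $t\ge\ell$, the mean and the covariance matrix of $x_t$ are within $CK^2T^{-1/2}$ of their limits. Since $M_1=\mathrm{Id}$, it follows that $|\mu_t|\le C$ for $t\ge\ell$, and that $\|M_j-\mathrm{Id}\|\le CK^2T^{-1/2}$ for all $j$.

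*Step 2: a matrix inequality.* Order the clusters by their arrival time $a\le T$. For a predictable $n\times n$ integrand $\Psi$,
$$\mathbb E\Big\|\int\Psi\,d(\eta-m)\Big\|^2\le C\log n\ \mathbb E\int\|\Psi\|^2dm. \tag{A.9}$$
This is the usual martingale type 2 inequality, and we recall the argument. Let $p=2\lceil\log n\rceil$, and let $F$ be the squared Schatten $p$-norm, so that $\|X\|^2\le F(X)\le e\|X\|^2$. By Ball et al. (1994, Theorem 1),
$$F(X+Y)+F(X-Y)\le2F(X)+2(p-1)F(Y).$$
By convexity, $F(X+Y)\le F(X)+\langle\nabla F(X),Y\rangle+2(p-1)F(Y)$. Apply this at each jump in the change of variables formula, localize, and take expectations. This proves (A.9).

The integral $J_2$ is an iterated stochastic integral. Applying (A.9) twice therefore gives $\mathbb E\|J_2(\Gamma_2)\|^2\le C(\log n)^2\iint\|\Gamma_2\|^2dm\,dm$.

*Step 3: the kernels.* Let $I=(t_0,t_1]$ be one of the blocks, and put $G(s,u)=\int_I\varphi(t-s)\varphi(t-u)'dt$. For $s\ge u$, Cauchy–Schwarz, (A.6) and (4.1) give
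$$\|G(s,u)\|=\|G(u,s)\|\le C\,\mathbf 1\{s<t_1\}\exp\Big(-\frac{(t_0-s)_++s-u}L\Big).$$
Since $|I|\ge L$, we get $\iint\|G\|^2\le CL|I|$ and $\int\|G(s,s)\|^2ds\le C|I|$.

Now $\Gamma_2=\sum_{s\in\omega,u\in\omega'}G(s,u)$ and $\|\int_Iy_ty_t'dt\|\le|\omega|\sum_{s\in\omega}\|G(s,s)\|$. By (A.1), their squared norms have integrals at most $CL|I|$. By (A.7), the squared Frobenius norm of $\int_I\mu_ty_t'dt$ has $m$-integral at most $CL\int_I|\mu_t|^2dt\le CL|I|$.

Step 2 and (A.8) now give $\mathbb E\|\widehat M_j-M_j\|^2\le CL(\log n)^2/\ell$. Summing over $j$ and using Step 1,
$$\mathbb E\delta^2\le C\,\frac{K^3L(\log n)^2+K^4}T=o(K^{-3}).\qquad∎$$

*Proof of Theorem 4.5.* Let $M_1=\mathrm{Id}$, and put $w=R'(RV_1R')^{-1/2}c$ for a fixed unit vector $c$.

We first bound $\lambda^+=\sup_{t\le T}\lambda_t$. For a small constant $s>0$ and any unit interval $I$,
$$\log\mathbb Ee^{sN(I)}\le s\int|\omega\cap I|\,e^{s|\omega|}dm\le C.$$
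A union bound and $h(t)\le C_0(1+t)^{-3}$ give $\lambda^+=O_{\mathbb P}(K)$.

Write $\widehat\gamma_j=\widehat M_j\theta^*+U_j+U_j^d$, where
$$U_j=\frac1{|I_j|}\int_{I_j}x_t\,dA_t,\qquad U_j^d=\frac1{|I_j|}\int_{I_j}x_tX_t(d)\,dt.$$
Put $P_0=\mathrm{Id}$, $P_j=(\mathrm{Id}-W\widehat M_1)\cdots(\mathrm{Id}-W\widehat M_j)$ and $a_j'=w'P_{j-1}W$. Unrolling (3.1) gives
$$w'(\check\theta-\theta^*)=w'U_1+\Big[(a_1-w)'U_1+\sum_{j=2}^{K+1}a_j'U_j\Big]+\sum_{j=1}^{K+1}a_j'U_j^d-w'P_{K+1}\theta^*. \tag{A.10}$$
The event $\{\delta\le1/12\}$ has probability tending to one. On it, $\|\mathrm{Id}-W\widehat M_j\|\le4\delta\le1/3$, $\ |a_1-w|\le C\delta$ and $|a_j|\le C(4\delta)^{j-1}$. We show that the last three terms of (A.10) are $o_{\mathbb P}(T^{-1/2})$.

* The vector $a_j$ depends only on observations up to the left endpoint of $I_j$. This is the purpose of the backward order. So $\sqrt T$ times the bracket is the terminal value of a locally square integrable martingale. On the event above, its predictable variation is at most
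$$C\lambda^+\Big(\delta^2+\frac T\ell\sum_{j\ge2}(4\delta)^{2(j-1)}\Big)\le C\lambda^+K^2\delta^2.$$
This is $o_{\mathbb P}(1)$ by Lemma A.7. By Lenglart's inequality, the martingale is $o_{\mathbb P}(1)$.
* We have $|U_j^d|\le\|\widehat M_j\|^{1/2}\kappa_j$, where $\kappa_j^2=|I_j|^{-1}\int_{I_j}X_t(d)^2dt$ and $\max_j\mathbb E\kappa_j=o(T^{-1/2})$. The third term is thus at most $C\sum_j3^{-j}\kappa_j=o_{\mathbb P}(T^{-1/2})$.
* We have $|\theta^*|^2=|I_1|^{-1}\int_{I_1}\mathbb E(\lambda_t-X_t(d))^2dt\le C$. The last term is therefore at most $C3^{-K}\le C/T$.

Since $|I_1|/T\to1$, Lemma A.2 gives $\sqrt T\,w'U_1\xrightarrow{\mathcal D}\mathcal N(0,1)$. This proves the central limit theorem.

For the variance, $w'\check Dw=a_1'\widehat V_1a_1$. The quantity $(a_1-w)'\widehat V_1(a_1-w)$ is the integral of a nonnegative predictable process against $N$. On the same event, its compensator is at most $C\lambda^+\delta^2=o_{\mathbb P}(1)$, so it is $o_{\mathbb P}(1)$ by Lenglart's inequality. By Lemma A.2, $w'\check Dw\to1$ in probability. We finish as in the proof of Theorem 4.2. ∎

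### A.5 The time increment

*Proof of Proposition 5.2.* (i) Let $\bar x_k$ be the sample mean of the $k$th regressor. The normal equation for the intercept is
$$N_T/T=\widehat\nu+\sum_k\widehat\alpha_k\bar x_k .$$
By (A.1), $\int_0^T\phi\,dN$ has variance $O(T)$ for bounded $\phi$, and $\mathbb E\lambda_t\to\Lambda$. Hence $N_T/T\to\Lambda$ in probability.

For the first regression, summing a geometric series gives $0\le\bar x_k\le c_kN_T/T$ with $c_k=\Delta/(e^{b_k\Delta}-1)$. For the second, $\bar x_k\to c_k\Lambda$ in probability with $c_k=(1-e^{-b_k})/b_k$. In both cases $c_k<1/b_k$. Consistency would therefore imply
$$\Lambda\le\nu^*+\Lambda\sum_k\alpha_k^*c_k<\nu^*+\Lambda\|h\|_1=\Lambda,$$
which is impossible. The argument also covers minimization over a parameter set with $\theta^*$ in its interior, since a consistent minimizer would solve the normal equations with probability tending to one.

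(ii) Let $x_t^\Delta$ be the regressor of the bin containing $t$. It is predictable. With $\widehat M^\Delta=T^{-1}\int_0^Tx_t^\Delta(x_t^\Delta)'dt$, the normal equations give
$$\widehat M^\Delta\sqrt T(\widehat\theta^\Delta-\theta^*)=T^{-1/2}\int_0^Tx_t^\Delta\,dA_t+T^{-1/2}\int_0^Tx_t^\Delta(x_t-x_t^\Delta)'\theta^*\,dt .$$
Put $g(t)=e^{-t\min_kb_k}$ and $g_\Delta=\Delta g+\mathbf 1_{(0,\Delta]}$. For $\Delta\le1$,
$$|x_t|+|x_t^\Delta|\le C(1+X_t(g)),\qquad |x_t-x_t^\Delta|\le CX_t(g_\Delta).$$
By (A.1) and (A.3), both $\mathbb E(1+X_t(g))X_t(g_\Delta)$ and $\mathbb EX_t(g_\Delta)^2\lambda_t$ are $O(\Delta)$.

So the right side of the normal equations equals $Z+O_{\mathbb P}(\sqrt\Delta+\sqrt T\Delta)$, and $\widehat M^\Delta=\widehat M+O_{\mathbb P}(\Delta)$. For a fixed dictionary, $Z$ and $\widehat M^{-1}$ are bounded in probability by Lemmas A.1 and A.3. The claim follows. ∎
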